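# Objective Improvement with Finitely Many Elites in Information-Geometric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Information-Geometric Optimization* (IGO) moves a search distribution towards the best of its own samples, the elites. Akimoto and Ollivier proved that with an infinite population, every step size up to $1$ improves every objective in the sense of quantiles. With a finite population a step may fail. We ask whether it still succeeds *on average*, with no error term and no lower bound on the population size.

The answer depends on the model. For product distributions, which include PBIL and UMDA, it is yes for every objective, dimension, number of elites and step size up to $1$. The gain is strict even where the infinite-population algorithm is stationary. For a graphical model with one elite and step size below $1$, it is yes exactly when the graph is chordal, and on other graphs no finite number of elites suffices. The property is not monotone in the number of elites: on some forests it holds with one elite and with infinitely many, but fails with two. We give a modified update that restores it for all Bayesian networks. For Gaussian distributions it can be achieved, but only by updates that never enlarge the covariance.

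## 1. Introduction

Information-Geometric Optimization [20] minimizes a function $f$ by sampling from a distribution $P_\theta$ and shifting $\theta$ towards the best samples. Its instances include population based incremental learning (PBIL) [3], the univariate marginal distribution algorithm (UMDA) [18], the cross-entropy method, and the rank-$\mu$ update of CMA-ES [10].

Akimoto and Ollivier [1] proved a guarantee that asks nothing of $f$. Take an exponential family in expectation parameters, an infinite population, and a step size at most $1$. Then one step increases the probability of the selected region, so the corresponding quantile of $f$ improves. For finite populations they obtain improvement with probability tending to one, for a population size depending on $f$ and $\theta$, provided the infinite-population step is not stationary [1, Proposition 11]. Guilmeau, Chouzenoux and Elvira [9] extend the guarantee to other updates and families, and treat sampling noise as an error to be subtracted from the gain. The recent convergence analysis [12] also assumes an infinite population.

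This leaves open whether sampling noise costs anything on average. Convexity does not decide the matter. For PBIL on $d$ bits, the probability of a set is a polynomial of degree up to $d$ in $\theta$, and selection correlates the sampling errors of the coordinates.

We prove that for product distributions the guarantee holds exactly, on average, at every population size (Theorem 5). For example, let PBIL keep the best $\mu$ of $\lambda$ samples. Then a new sample beats the best rejected one with probability at least $(\mu+1)/(\lambda+1)$, which is the probability it would have without any update.

We then examine models with dependencies. With one elite, a graphical model has the property if and only if its graph is chordal, and non-chordal models fail with any number of elites (Theorem 9). Chordal models are thus improving with one elite and, by [1], with infinitely many. One might expect the same in between, but we construct a forest on which two elites lose on average (Theorem 10). A simple change to the update repairs this for every Bayesian network (Proposition 11). Finally, one Gaussian update has the property, but rank-$\mu$ CMA-ES does not (Theorem 12).

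The exact results known to us lie at the two ends of the range of $\mu$. The inequalities of Baum and Eagon [5] and Dayan and Hinton [8] concern exact expectations. Narendra and Wheeler [19] proved average improvement for teams of learning automata, which update a product distribution from one sample at a time. Höhfeld and Rudolph [11] treat PBIL with one elite on linear and other bitwise monotone objectives. Livnat et al. [16] show that sampling helps a product distribution leave spurious fixed points, in a model where sampling is neutral and a weak selection step is then computed exactly. Our positive results for general $\mu$ rest on Kingman's inequality for partial averages [13], which extends [2]. That inequality is classical; the reduction to it, and the counterexamples, are to our knowledge new.

Section 2 defines improvement on average and relates it to truncation selection. Sections 3, 4 and 5 treat product distributions, graphical models and Gaussian distributions. Section 6 discusses what remains open.

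## 2. IGO with Finitely Many Elites

### 2.1 Algorithm Description

Let $f:X\to\mathbb R$ be the objective. Let $\{P_\theta\}$ be an exponential family with sufficient statistics $T$, parametrized by $\theta=\mathbb E_{P_\theta}[T]$. We write $P=P_\theta$ for the current distribution and $P'$ for the next one.

One iteration draws $\lambda$ independent points from $P$ and keeps the $\mu<\lambda$ best. Ties are broken at random: each point $x$ receives an independent uniform $s\in[0,1]$, and the pairs $(f(x),s)$ are sorted lexicographically. With elites $x_1,\dots,x_\mu$ and step size $0<\delta\le1$, the new parameter is

$$\theta'=(1-\delta)\,\theta+\frac{\delta}{\mu}\sum_{i=1}^{\mu}T(x_i).\tag{1}$$

This is the common form of IGO, IGO-ML and the smoothed cross-entropy method in [1, Section 2.4], except that tied points share their weights there.

Set $\rho(x,s)=P[f<f(x)]+s\,P[f=f(x)]$. This variable is uniform on $[0,1]$ when $x\sim P$. For $0<q<1$, the IGO weight for *$q$-truncation* is, up to a $P$-null set,

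$$W_q(x)=\frac1q\,\Pr_s\big[\rho(x,s)<q\big].$$

The quantile $Q^q_P(f)$ is the largest $m$ with $P[f\le m]\ge q$ and $P[f\ge m]\ge1-q$.

**Statement 1** ([1], Theorem 6, Lemma 8 and their proofs). *If a probability distribution $R$ satisfies $\mathbb E_R[W_q]>1$, then $Q^q_R(f)\le Q^q_P(f)$. The infinite-population update, in which the empirical mean in (1) is replaced by $\mathbb E_P[W_qT]$, satisfies $\mathbb E_{P'}[W_q]>1$ unless $P'=P$.*

On finite spaces the next fact defines $P'$ even when $\theta'$ lies on the boundary.

**Statement 2** ([4], Chapter 9). *If $X$ is finite, the map $R\mapsto\mathbb E_R[T]$ is a homeomorphism from the closure of the exponential family onto the convex hull of $T(X)$.*

### 2.2 Improvement on Average

By an *update* we mean any measurable rule, symmetric in $x_1,\dots,x_\mu$, that produces a distribution $P'$. A *weight* is a bounded measurable $W\ge0$ with $\mathbb E_P[W]=1$. We write $P^W$ for the distribution with density $W$ with respect to $P$.

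**Definition 1.** Let $x_1,\dots,x_\mu$ be independent with law $P^W$, and put

$$\bar J(W)=\mathbb E\big[\mathbb E_{P'}[W]\big].$$

The update is *improving at $P$* if $\bar J(W)\ge1$ for every weight $W$. It is *improving* if this holds at every $P$ in the family.

The elites of a ranked sample are not independent. They become so after the standard device of conditioning on the best rejected point.

**Proposition 3.** *Let $\hat q$ be the value of $\rho$ at the best rejected point, and let $z$ be a new sample from $P'$. Let $R_q$ be the law of $z$ given $\hat q=q$. Then*

$$\mathbb E_{R_q}[W_q]=\bar J(W_q).$$

*If the update is improving at $P$, then $z$ beats the best rejected point with probability at least $(\mu+1)/(\lambda+1)$.*

*Proof.* The function $\rho$ is non-decreasing for the lexicographic order, and its $\lambda$ sampled values are almost surely distinct. So $\hat q$ is the $(\mu+1)$-st smallest of $\lambda$ independent uniform variables, and $\mathbb E[\hat q]=(\mu+1)/(\lambda+1)$.

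Given $\hat q=q$ and the indices of the elites, the elites are independent samples conditioned on $\rho<q$. Their law is $P^{W_q}$, which proves the identity. The point $z$, with its own tie-breaker $s$, beats the best rejected point whenever $\rho(z,s)<\hat q$. This event has probability $\mathbb E[\hat q\,\bar J(W_{\hat q})]\ge\mathbb E[\hat q]$. ∎

We will compute $\bar J$ in the *neutral experiment*, where $x_1,\dots,x_\mu$ are independent with law $P$ and $z$ is drawn from the resulting $P'$. Writing $\mathbb E_0$ for its expectation,

$$\bar J(W)=\mathbb E_0\big[W(x_1)\cdots W(x_\mu)\,W(z)\big].\tag{2}$$

This gives a necessary condition, whose analogue for learning rules appears in [6].

**Lemma 4.** *If an update is improving at $P$, then it is unbiased at $P$, that is, $\mathbb E_0[P']=P$.*

*Proof.* For a measurable set $A$ and small $\varepsilon>0$, take $W=1+\varepsilon(P(A)-\mathbf 1_A)$. By (2),

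$$\bar J(W)=1+\varepsilon\big(P(A)-\mathbb E_0[P'(A)]\big)+O(\varepsilon^2).$$

Thus $\mathbb E_0[P'(A)]\le P(A)$. The same holds for the complement of $A$. ∎

When $0<P(A)<1$, the weight in this proof is a truncation weight for $f=\mathbf 1_A$.

## 3. Product Distributions

Let $X=X_1\times\dots\times X_d$ be finite, and consider all product distributions $P=P_1\otimes\dots\otimes P_d$. As in blockwise IGO-ML [1, Section 3.2], each factor may have its own step size. The update is

$$P'_j=(1-\delta_j)\,P_j+\delta_j\,\widehat P_j,\tag{3}$$

where $\widehat P_j$ is the empirical distribution of coordinate $j$ among the elites. For bits this is PBIL, and with $\delta_j=1$ it is UMDA. A subscript $S\subseteq\{1,\dots,d\}$ on a distribution denotes its marginal on $S$.

**Theorem 5.** *Let $\mu\ge1$ and $0<\delta_j\le1$. Let $S$ be a random set containing each $j$ independently with probability $\delta_j/\mu$. For every weight $W$, the update (3) satisfies*

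$$\ln\bar J(W)\;\ge\;\mu\,\mathbb E_S\big[D_{\rm KL}(P^W_S\,\|\,P_S)\big]\;\ge\;\sum_{j=1}^d\delta_j\,D_{\rm KL}(P^W_j\,\|\,P_j).\tag{4}$$

*In particular the update is improving, and $\bar J(W)>1$ unless $P^W=P$.*

The last bound does not depend on $\mu$. If $f$ is not constant on the support of $P$, then $W_q>1$ on the best level set in that support. Proposition 3 and Statement 1 therefore give the following.

**Corollary 6.** *Run (3) with any $1\le\mu<\lambda$, on any objective that is not constant on the support of $P$. Then $Q^q_{R_q}(f)\le Q^q_P(f)$ for every $q\in(0,1)$. A new sample beats the best rejected point with probability strictly greater than $(\mu+1)/(\lambda+1)$.*

*Proof of Theorem 5.* The idea is to fix which elite supplies each coordinate of $z$, and then to generate the elites from $z$. We use the following entropic form of Kingman's inequality, proved below.

**Lemma 7.** *Let $z\sim P$, and let $\xi_1,\dots,\xi_\mu$ be random variables on the same probability space. Suppose that, given $z$ and all the $\xi_i$, the points $x_1,\dots,x_\mu$ are independent and $x_i$ follows the conditional law of $z$ given $\xi_i$. Put $a_i=\mathbb E[W(z)\mid\xi_i]$. Then*

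$$\mathbb E\big[W(x_1)\cdots W(x_\mu)W(z)\big]\;\ge\;\exp\sum_{i=1}^\mu\mathbb E[a_i\ln a_i]\;\ge\;1.$$

A sample from (3) can be produced as follows. Independently for each $j$, copy coordinate $j$ from elite $i$ with probability $\delta_j/\mu$, for $i=1,\dots,\mu$. With the remaining probability $1-\delta_j$, draw it afresh from $P_j$. Let $S_i$ be the set of coordinates copied from $x_i$. These sets are disjoint, are independent of the elites, and each has the law of $S$.

Condition the neutral experiment on $S_1,\dots,S_\mu$. Then $z\sim P$, and $x_i$ agrees with $z$ on $S_i$. The remaining coordinates of the elites were not used, so they keep their laws $P_j$ and are independent of $z$ and of each other.

Lemma 7 thus applies with $\xi_i=z_{S_i}$. Here $a_i$ is the density of $P^W_{S_i}$ with respect to $P_{S_i}$. By (2) and Jensen's inequality,

$$\bar J(W)\ge\mathbb E\exp\sum_iD_{\rm KL}(P^W_{S_i}\|P_{S_i})\ge\exp\Big(\mu\,\mathbb E_S\,D_{\rm KL}(P^W_S\|P_S)\Big).$$

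The second inequality in (4) follows by averaging the identity

$$D_{\rm KL}(P^W_S\|P_S)=D_{\rm KL}\Big(P^W_S\,\Big\|\bigotimes_{j\in S}P^W_j\Big)+\sum_{j\in S}D_{\rm KL}(P^W_j\|P_j).$$

Finally, $S$ is the full set with positive probability, so the middle term of (4) is positive unless $P^W=P$. ∎

*Proof of Lemma 7.* Integrating out the $x_i$ turns the left-hand side into $\mathbb E[W(z)\,a_1\cdots a_\mu]$. Under the probability measure with density $W(z)$, each $a_i$ is almost surely positive. Jensen's inequality for that measure gives

$$\ln\mathbb E[W(z)\,a_1\cdots a_\mu]\ge\sum_i\mathbb E[W(z)\ln a_i]=\sum_i\mathbb E[a_i\ln a_i].$$

Each term is non-negative because $\mathbb E[a_i]=1$. ∎

**Example 1.** Let $P$ be uniform on $\{0,1\}^d$ with $d\ge2$, and let $W$ be twice the indicator of even parity. The infinite-population update does not move. With $\mu$ elites and step size $\delta$, the parity of $z$ is uniform unless all its coordinates come from one elite. Hence $\bar J(W)=1+\mu(\delta/\mu)^d$, and the whole gain is due to sampling.

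**Example 2.** Consider a sampled version of the Relative Payoff Procedure [8]. Draw $\lambda$ actions, let action $x$ succeed with probability $r(x)$, and apply (3) to the successes, if there are any. Given their number, the successes are independent with law $P^W$, where $W=r/\mathbb E_P[r]$. By Theorem 5, the expected reward $\mathbb E_{P_{\theta^t}}[r]$ is a submartingale for every $\lambda\ge1$. For product distributions this is a finite-population counterpart of [1, Theorem 12].

## 4. Graphical Models

Let $G$ be a graph on $\{1,\dots,d\}$, and let each $X_j$ be finite with at least two elements. The graphical model of $G$ is the exponential family whose statistics are the indicators of configurations on cliques. Let $\widehat P$ be the empirical distribution of the elites. By Statement 2, the update (1) returns the unique $P'$ in the closure of the model with the same clique marginals as

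$$\nu=(1-\delta)P+\delta\widehat P.$$

Theorem 5 covers disjoint unions of cliques, each clique being one factor.

### 4.1 Chordal Graphs

A graph is *chordal* if it has no induced cycle of length four or more.

**Statement 8** ([15], Chapters 2–4). *The vertices of a chordal graph can be ordered so that the set $\mathrm{pa}(j)$ of earlier neighbours of each $j$ is a clique. For every positive distribution $\nu$, the distribution $\prod_j\nu(x_j\mid x_{\mathrm{pa}(j)})$ then belongs to the model and has the same clique marginals as $\nu$.*

**Theorem 9.** *Let $0<\delta<1$.*

1. *If $G$ is chordal, the update (1) with $\mu=1$ is improving.*
2. *If $G$ is not chordal, the update (1) is not improving for any $\mu\ge1$.*

The first part uses the hyper-Dirichlet law of Dawid and Lauritzen [7]. The second is related to the fact that maximum likelihood and unbiased estimation of cell probabilities agree only for decomposable models [17, Theorem 2.9]. We need a bias for the smoothed update at each fixed $\mu$ and $\delta$, and we compute it directly.

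*Proof of part 1.* Put $\tau=(1-\delta)/\delta$. For each vertex $j$ and each configuration $c$ of $\mathrm{pa}(j)$, draw an independent Dirichlet vector $\omega_j(\cdot\mid c)$ with parameters $\tau P(x_j=\cdot\,,\,x_{\mathrm{pa}(j)}=c)$. The random distribution $\omega(x)=\prod_j\omega_j(x_j\mid x_{\mathrm{pa}(j)})$ has mean $P$. The second moments of the Dirichlet law give

$$\mathbb E[\omega(x)\omega(z)]=P(x)\prod_j\frac{\tau P(z_j,z_{\mathrm{pa}(j)})+\mathbf 1[x_j=z_j,\ x_{\mathrm{pa}(j)}=z_{\mathrm{pa}(j)}]}{\tau P(z_{\mathrm{pa}(j)})+\mathbf 1[x_{\mathrm{pa}(j)}=z_{\mathrm{pa}(j)}]}.$$

By Statement 8, the product is $P'(z)$ for the single elite $x$. So (2) reads

$$\bar J(W)=\mathbb E\Big[\Big(\sum_xW(x)\omega(x)\Big)^2\Big]\ge\Big(\sum_xW(x)P(x)\Big)^2=1.\qquad∎$$

*Proof of part 2.* An improving update is unbiased throughout the model by Lemma 4, and hence throughout its closure by Statement 2. It is enough to find a point of the closure where it is biased.

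*Reduction to three bits.* Take an induced cycle $j_1,\dots,j_k$ with $k\ge4$, and call two values of each cycle variable $0$ and $1$. Let $F$ be the set of configurations in which the variables off the cycle take fixed values, those on it take values in $\{0,1\}$, and $x_{j_3}=\dots=x_{j_k}$. Identify $F$ with $\{0,1\}^3$. Call its even points $e_1,\dots,e_4$ and its odd points $o_1,\dots,o_4$. Let $\chi$ be $1$ on even points and $-1$ on odd points.

Every distribution $R$ with support $F$ that satisfies

$$\prod_iR(e_i)=\prod_iR(o_i)\tag{5}$$

lies in the closure of the model. Indeed, (5) says that $\ln R$ is a sum of functions of two of the three bits. These pairs are carried by the edges $j_1j_2$, $j_2j_3$ and $j_kj_1$. The constraints defining $F$ can be imposed by penalties on vertices and edges that tend to infinity.

Let $P$ be such a distribution, so that $\nu$ also has support $F$. A clique contains at most two vertices of the cycle, so $\nu+t\chi$ has the same clique marginals as $\nu$. As $t$ crosses the interval on which $\nu+t\chi>0$, the ratio of the two sides of (5) increases from $0$ to $\infty$. Hence $P'=\nu+t\chi$, where $t$ is the unique point of this interval with

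$$P'(o_1)=\nu(o_1)-t=\frac{\prod_{i=1}^4(\nu(e_i)+t)}{\prod_{i=2}^4(\nu(o_i)-t)}.\tag{6}$$

*A biased point.* Let $\varepsilon\to0$ and take

$$P(e_i)=\varepsilon^2,\qquad P(o_3)=P(o_4)=\varepsilon,\qquad P(o_1)=b,\qquad P(o_2)=1-2\varepsilon-4\varepsilon^2-b,$$

where $b\sim\varepsilon^6$ is chosen to satisfy (5). Put $\kappa=1-\delta$. We consider three disjoint events of the neutral experiment.

- All elites equal $o_2$. This has probability tending to $1$. Positivity gives $-\kappa\varepsilon^2<t<\kappa b$, so (6) gives $P'(o_1)=O(\varepsilon^6)$ and $t=O(\varepsilon^6)$. Substituting again, $P'(o_1)\sim\kappa^2\varepsilon^6$.

- One elite is even and the others equal $o_2$. This has probability $\sim4\mu\varepsilon^2$. Again $-\kappa\varepsilon^2<t<\kappa b$, so (6) gives $P'(o_1)=O(\varepsilon^4)$ and $t=O(\varepsilon^4)$. Substituting again, $P'(o_1)\sim\dfrac{\delta/\mu}{1-\delta/\mu}\,\kappa\varepsilon^4$.

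- One elite equals $o_1$ and the others equal $o_2$. This has probability $\sim\mu\varepsilon^6$. Positivity gives $|t|<\kappa\varepsilon$, so $P'(o_1)\to\delta/\mu$.

All other events contribute non-negatively. Therefore

$$\liminf_{\varepsilon\to0}\frac{\mathbb E_0[P'(o_1)]}{P(o_1)}\ge\kappa^2+4\delta\kappa+\delta=1+3\delta\kappa>1.\qquad∎$$

### 4.2 Two Elites

Forests are chordal, and they are the models of bivariate algorithms such as [21]. The next result shows that the guarantees for one elite and for infinitely many cannot be interpolated.

**Theorem 10.** *There are a forest with binary variables, a distribution $P$ in its model and a weight $W$ such that the update (1) with $\mu=2$ has $\bar J(W)<1$, for $\delta=1$ and for all $\delta$ close enough to $1$.*

Bias plays no role in this example. The distribution $P$ is even a product, so ignoring the edges would give strict improvement at the same $P$ and $W$.

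*Proof.* By Statement 2, $\bar J(W)$ is continuous in $\delta$, so we take $\delta=1$. Call the elites $x$ and $y$. If $W=1+g$ and $z$ has law $P$ in the neutral experiment, then (2) becomes

$$\bar J(W)-1=2\,\mathbb E_0[g(x)g(z)]+\mathbb E_0[g(x)g(y)g(z)].\tag{7}$$

We must make the cubic term negative and larger in size than the quadratic one. We first achieve this imbalance for vector-valued functions. We then encode the vectors in scalars, using products in a finite group.

*Step 1: switches.* A *switch* has a state $(v,\ell)$. The bit $v$ equals $0$ with probability $p$. The label $\ell$ is independent of $v$ and uniform on a set of size $2^r$. Given two independent parents $x$ and $y$, the offspring $z$ is defined as follows.

- If $v(x)\ne v(y)$, then $z$ is a copy of $x$ or of $y$, each with probability $1/2$.
- If $v(x)=v(y)$, then $z$ has the same bit and a fresh uniform label.

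The offspring has the same law as each parent.

A switch is a limit of stars. Take a star with centre $v$ and $r$ groups of $m$ leaves. Let the leaves be uniform bits, independent of each other and of $v$, and let $\ell$ list the parities of the groups.

If the two elites have different centres, then $P'=\widehat P$, because the leaves are deterministic given the centre under $\widehat P$. If they have the same centre, $P'$ copies each leaf independently from either elite. When both elites contribute to a group, the parities of that group in $x$, $y$ and $z$ are independent and uniform. This fails for some group with probability at most $r2^{1-m}$.

So as $m\to\infty$, the joint law of the three pairs $(v,\ell)$ tends to that of a switch. Distinct components of a forest are updated independently. It is thus enough to make (7) negative for a finite system of independent switches.

*Step 2: a vector-valued imbalance.* Take one switch with $p=1/4$ and $\ell\in\{-1,1\}$. Define

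$$\phi(0,\ell)=\binom10,\quad\phi(1,\ell)=\binom\ell1,\quad M(0,\ell)=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad M(1,\ell)=\begin{pmatrix}\ell&0\\0&1\end{pmatrix}.$$

The conditional expectations given the parents' bits are as follows.

| parents' bits | probability | $\langle\phi(x),M(z)\phi(y)\rangle$ | $\langle\phi(x),\phi(z)\rangle$ |
|---|---|---|---|
| both $0$ | $1/16$ | $0$ | $1$ |
| both $1$ | $9/16$ | $1$ | $1$ |
| different | $6/16$ | $1$ | $3/4$ |

The two expectations are therefore $30/32$ and $29/32$.

Take $n=100$ independent copies of this switch and call them the *core*. From now on $\phi$ and $M$ denote the tensor products over the copies, in dimension $D=2^n$. By independence,

$$\alpha:=\mathbb E_0\langle\phi(x),M(z)\phi(y)\rangle=(30/32)^n,\qquad\beta:=\mathbb E_0\langle\phi(x),\phi(z)\rangle=(29/32)^n.$$

In particular $\alpha>16\beta$.

The matrices $M$ belong to the group $\Gamma$ of $n$-fold tensor products of $2\times2$ signed permutation matrices. Its order is a power of $2$. It contains $-I$ and acts transitively on the signed basis vectors. Fix a basis vector $\mathbf e$. For $\gamma$ uniform on $\Gamma$,

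$$\mathbb E[\gamma]=0,\qquad\mathbb E\big[\langle u,\gamma\mathbf e\rangle\langle\gamma\mathbf e,u'\rangle\big]=\langle u,u'\rangle/D\quad\text{for all }u,u'\in\mathbb R^D.\tag{8}$$

*Step 3: the weight.* Add $k$ switches $(v_i,\ell_i)$ with labels in $\Gamma$ and $p=1/(k+1)$. Write $V=\{i:v_i=1\}$. The functions $\phi$ and $M$ still depend on the core only. For $1\le j<k$, define

$$\begin{aligned}
a_j&=\mathbf 1\big[V=\{1,\dots,j\}\big]\;\langle\phi,\ \ell_1\cdots\ell_j\,\mathbf e\rangle,\\
b_j&=-\mathbf 1\big[V=\{j+1,\dots,k\}\big]\;\langle\mathbf e,\ \ell_{j+1}\cdots\ell_k\,\phi\rangle,\\
h&=\mathbf 1\big[V=\{1,\dots,k\}\big]\;\big(|\Gamma|\,\mathbf 1[\ell_1\cdots\ell_k=M]-1\big).
\end{aligned}$$

Each of these functions $\psi$ vanishes unless $V$ equals a certain non-empty set $V_\psi$, and these sets are distinct. Among the new labels, $\psi$ depends only on those indexed by $V_\psi$. It has mean zero in any one of them when everything else is fixed.

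Set

$$g=h+D^{-1/2}\sum_{j=1}^{k-1}(a_j+b_j).$$

The supports are disjoint and $\|\phi\|\le D^{1/2}$, so $g\ge-1$. Also $g$ has mean zero. Hence $W=1+g$ is a weight.

*Step 4: evaluation.* Expand (7). In each term, condition on the three core states, on all the bits $v_i$, and on the source of each new label of $z$, which is $x$, $y$ or a fresh draw. The new labels of the parents and the fresh labels remain independent and uniform. The conditional expectation vanishes if one of them occurs in exactly one factor.

It follows that $\psi(x)\psi''(z)$ contributes only if $\psi''=\psi$ and all labels in $V_\psi$ are copied from $x$. Likewise, $\psi(x)\psi'(y)\psi''(z)$ contributes only if $V_{\psi''}$ is the disjoint union of $V_\psi$ and $V_{\psi'}$, with the labels copied from $x$ and $y$ respectively. This forces $\psi''=h$ and $\{\psi,\psi'\}=\{a_j,b_j\}$ for some $j$.

At one switch, the event that $v(x)=1$, $v(y)=0$ and $z$ copies $x$ has probability $\pi=p(1-p)/2$. The event $v(x)=v(z)=0$ has probability $p^2+\pi=(1+2/k)\pi$. Using (8) and $(1+2/k)^k<8$, we get

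$$\begin{aligned}
\mathbb E_0[h(x)h(z)]&\le\pi^k|\Gamma|,\\
\mathbb E_0[a_j(x)a_j(z)]&=\pi^k(1+2/k)^{k-j}\,\beta/D\le8\pi^k\beta/D,\\
\mathbb E_0[b_j(x)b_j(z)]&=\pi^k(1+2/k)^{j}\,\beta/D\le8\pi^k\beta/D.
\end{aligned}$$

For $a_j(x)b_j(y)h(z)$, the required bits and sources have probability $\pi^k$. Let $\gamma$ be the product of the first $j$ labels of $x$, and $\gamma'$ the product of the last $k-j$ labels of $y$. They are independent and uniform. The term $-1$ in $h$ contributes zero, and the other term conditions on $\gamma'=\gamma^{-1}M(z)$. Since $\gamma$ is orthogonal, (8) gives

$$\mathbb E_0[a_j(x)b_j(y)h(z)]=-\pi^k\,\mathbb E\big[\langle\phi(x),\gamma\mathbf e\rangle\langle\gamma\mathbf e,M(z)\phi(y)\rangle\big]=-\pi^k\alpha/D.$$

Exchanging the parents gives an equal term. Altogether,

$$\bar J(W)-1\le2\pi^k\Big(|\Gamma|-\frac{k-1}{D^2}\,(\alpha-16\beta)\Big).$$

The quantities $|\Gamma|$, $D$, $\alpha$ and $\beta$ do not depend on $k$. The right-hand side is therefore negative for large $k$. ∎

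**Remark 1.** The failure also occurs under truncation selection. Approximate $W/\max W$ by a function $u$ with values in $\{0,1/L,\dots,1\}$, where $L$ is a large power of $2$. Add groups of isolated uniform bits whose parities encode a label $\ell\in\{0,\dots,L-1\}$. As in Step 1, this label is fresh in the offspring in the limit of large groups. For $f=\mathbf 1[\ell\ge Lu]$ and $q=\mathbb E_P[u]$, the value $\bar J(W_q)$ then tends to $\bar J(u/q)<1$.

### 4.3 An Improving Update for Bayesian Networks

The failure in Theorem 10 can be removed without changing the model. Let $P(x)=\prod_jp_j(x_j\mid x_{\mathrm{pa}(j)})$ be a Bayesian network on any directed acyclic graph. Let $n_j(c)$ count the elites with $x_{\mathrm{pa}(j)}=c$, and let $n_j(a,c)$ count those that also have $x_j=a$. Define $P'$ by the tables

$$p'_j(a\mid c)=p_j(a\mid c)+\frac\delta\mu\big(n_j(a,c)-n_j(c)\,p_j(a\mid c)\big).\tag{9}$$

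On a chordal model, the update (1) is (9) with the increment divided by $\nu(x_{\mathrm{pa}(j)}=c)$. Thus (9) takes shorter steps in rarely visited rows.

**Proposition 11.** *For every Bayesian network, every $\mu\ge1$ and every $0<\delta\le1$, the update (9) is improving. Moreover $\bar J(W)>1$ unless $P^W=P$.*

*Proof.* We draw all conditional choices in advance, as in Kuhn's passage from behavioural to mixed strategies [14]. Let $\omega=(\omega_{j,c})$ have independent entries with laws $p_j(\cdot\mid c)$. Define $x=\sigma(\omega)$ recursively by $x_j=\omega_{j,x_{\mathrm{pa}(j)}}$. Then $\sigma(\omega)\sim P$.

Apply Theorem 5 to $\omega$, with weight $W\circ\sigma$ and all step sizes equal to $\delta$. The images of the elites under $\sigma$ are independent with law $P^W$. Given these images, the entries read by $\sigma$ are fixed, and all other entries are independent with their original laws.

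Hence, given the images, the entries of the offspring $\omega'$ are independent with laws (9). So $\sigma(\omega')$ has conditional law $P'$, and the two updates have the same value of $\bar J$. ∎

## 5. Gaussian Distributions

Let $P=\mathcal N(m,C)$ with $C$ nonsingular, and let $\bar x$ be the mean of the elites. We consider updates of the form $P'=\mathcal N(m',C')$.

**Theorem 12.** *For every $\mu\ge1$ and $0<\delta\le1$, the update*

$$m'=m+\delta(\bar x-m),\qquad C'=(1-\delta^2/\mu)\,C\tag{10}$$

*is improving. It is the only improving update with this $m'$ and with $C'$ independent of the elites. Moreover, every improving Gaussian update satisfies $C'\preceq C$ almost surely.*

Consequently the pure rank-$\mu$ CMA-ES update with equal weights is not improving for any finite $\mu$, unless both learning rates vanish. A positive covariance learning rate violates $C'\preceq C$ with positive probability. A zero covariance learning rate with a positive rate for the mean contradicts the uniqueness statement. In contrast, the infinite-population version improves for all learning rates in $(0,1]$ [1, Proposition 9 and Theorem 10].

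*Proof.* We may take $m=0$. Put $w=\delta/\mu$ and take independent vectors

$$\xi_0\sim\mathcal N(0,(1-\delta)C),\qquad\xi_i\sim\mathcal N(0,wC),\qquad\zeta_i\sim\mathcal N(0,(1-w)C)\qquad(1\le i\le\mu).$$

Set $z=\xi_0+\dots+\xi_\mu$ and $x_i=\xi_i+\zeta_i$. The $x_i$ are independent with law $P$. Given them, $\xi_1,\dots,\xi_\mu$ are independent with laws $\mathcal N(wx_i,w(1-w)C)$. So the conditional law of $z$ is $\mathcal N(\delta\bar x,(1-\delta^2/\mu)C)$, and we have constructed the neutral experiment for (10).

Also $z\sim P$, and the law of $z$ given $\xi_i$ is $\mathcal N(\xi_i,(1-w)C)$. The hypotheses of Lemma 7 hold, so (10) is improving.

Conversely, let a Gaussian update be improving. By Lemma 4, $z\sim P$ in the neutral experiment. If $m'=\delta\bar x$ and $C'$ is deterministic, comparing covariances gives $C=C'+(\delta^2/\mu)C$.

In general, comparing moment generating functions gives, for all $u\in\mathbb R^d$ and $t>0$,

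$$\mathbb E_0\exp\Big(t\,u^{\mathrm T}m'+\frac{t^2}{2}\,u^{\mathrm T}(C'-C)u\Big)=1.$$

On the event $u^{\mathrm T}(C'-C)u>0$, the integrand tends to infinity with $t$. By Fatou's lemma this event is null. Taking all rational $u$ gives $C'\preceq C$ almost surely. ∎

## 6. Further Discussion

With an infinite population, all exponential families share one guarantee and one range of step sizes. With finitely many elites they separate. Product distributions keep the whole range at every population size. Chordal models keep it with one elite but can lose it with two. Non-chordal models and rank-$\mu$ CMA-ES lose it for every finite $\mu$, however small the step.

The classification of chordal models is incomplete. We do not know whether (1) is improving on all of them when $\mu\ge3$, or when $\mu=2$ and $\delta$ is small. The forest of Theorem 10 is very large and its loss very small, so it rules out a general theorem but says little about practice.

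Our results for ranked samples use equal weights among the elites and random tie-breaking. They concern one step, at the random level $\hat q$. Since this level changes between iterations, they do not produce a single quantile that decreases along a run. With a fixed reward, as in Example 2, the steps do combine into a submartingale. In neither case does improvement on average exclude convergence to a poor solution.
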